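# Average Derivative Estimation from Biased Data with Vanishing or Unbounded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the density-weighted average derivative from i.i.d. biased data with a covariate in $[0,1]^d$ and a known weight $w$, which need not be bounded above or below. Consider a Hölder-type class of densities dominated by a multiple of a reference density $g_0$ that satisfies a positivity condition and makes $w$ integrable. We prove that the mean squared error $1/n$ is attainable on this class if and only if $\iint(1+y^2)g_0/w<\infty$ and the smoothness indices satisfy $s_1>1$ and $s_1+s_2\ge 1+d/2$. For $s_1\ne1$, we find the exact minimax rate whenever this integral is finite. We also find it for size-biased sampling of any order $\kappa\ge1$, when $g_0$ is bounded and bounded below near $y=0$. These rates are attained by a wavelet $U$-statistic with level-dependent trimming and screening.

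## 1. Introduction

Let $(U,V)$ be a random vector with density $g$ on $\mathcal Z=[0,1]^d\times\mathbb R$. Let $h$ be the density of $U$, and set $\varphi(x)=\mathbb E(V\mid U=x)$ and $m=\varphi h$. A prime denotes the derivative in the first coordinate $x_1$. If $\varphi$ is smooth and $h$ vanishes for $x_1\in\{0,1\}$, the density-weighted average derivative is

$$\delta=\mathbb E\big(h(U)\varphi'(U)\big)=-2\int m(x)h'(x)\,dx. \tag{1}$$

We use the last expression as the definition. This parameter is mainly used to recover the coefficients of index models. For direct observations, kernel estimators of average derivatives are studied by Powell et al. [1], Härdle and Stoker [2], and Cattaneo et al. [3], and series estimators by Prakasa Rao [4] and Chesneau et al. [5].

Under biased sampling (see, e.g., Gill et al. [6]), the data are i.i.d. vectors $Z_p=(X_p,Y_p)$, $1\le p\le n$, with density

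$$f=\frac{wg}{\mu},\qquad \mu=\iint wg<\infty, \tag{2}$$

where $w$ is known and positive almost everywhere, and $\mu$ is unknown. Let $s_1$ and $s_2$ be the smoothness indices of $m$ and $h'$. For $d=1$, Chesneau, Kachour, and Navarro [7, Theorem 3] obtain the rate $1/n$ when $s_1>3/2$ and $s_2>1/2$. They also assume that $\varphi$, $h$, $h'$, and $\int y^4g(\cdot,y)dy$ are bounded, and that $w$ lies between two positive constants. This last condition excludes length-biased sampling, $w(x,y)=y$, and every other continuous weight with a zero.

In this paper, we remove that condition and determine when the rate $1/n$ survives.

* For $s_1>1$ and $s_1+s_2\ge d+1$, bounds on $\mu$ and on $\mathbb E((1+V^2)/w(U,V))$ are enough. This already contains the rate in [7]. With a known integrable bound on one conditional moment, $s_1+s_2\ge1+d/2$ suffices (Theorem 2).
* On classes dominated by a reference density satisfying (A5) below, we give a necessary and sufficient condition for the rate $1/n$, with no regularity assumption on $w$ (Theorem 3).
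* For $s_1\neq1$, we give rates that allow inverse weights of infinite variance (Theorem 4). We show that they are exact, logarithms included, in the finite-variance case and in a size-biased model of any order $\kappa\ge1$ (Theorem 5).

Several ingredients have a history. Removing the diagonal of a quadratic estimator is standard [1, 3]. For bounded weights, the threshold $1+d/2$ is the one suggested by the theory of quadratic and bilinear functionals; see Bickel and Ritov [8], Birgé and Massart [9], Robins et al. [10], and Singh et al. [11]. One of our lower bounds combines correlated bumps, as in [10], with the second-order information inequality of Bhattacharyya [12]. The link between regular estimation and finite information is due, in general form, to van der Vaart [13]. For linear functionals with unbounded inverse weights, trimming and slow rates are studied by Crump et al. [14], Khan and Tamer [15], Mou et al. [16], and Shirota [17]. The additional difficulty here is that $\delta$ is quadratic in $g$. Two inverse weights are multiplied at nearby points, and trimming them creates biases that have no smoothness. To our knowledge, the criterion of Theorem 3 and the rates for degenerate weights are new.

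Section 2 constructs the estimator, Section 3 states the assumptions and the results, and Section 4 contains the proofs.

## 2. Wavelet Methodology

Throughout, $s_1,s_2>0$, $s=s_1+s_2$, and $b=s_2+1$. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

### 2.1. Wavelet Basis

Let $\{\psi_{j,k}:j\ge0,\ k\in\Lambda_j\}$ be the tensor-product orthonormal basis of $\mathbb L^2([0,1]^d)$ built from the wavelets of Cohen et al. [18], with $N\ge5$ vanishing moments. The coarsest level is labelled $0$ and includes the scaling functions. For the lower bounds, we also take $N\ge\max(s_1,s_2)$.

Each $\psi_{j,k}$ is $C^1$ and is supported in a cube $I_{j,k}\subset[0,1]^d$ of side at most $C2^{-j}$. At each level, every point lies in at most $C$ of these cubes, and

$$\operatorname{Card}\Lambda_j\le C2^{jd},\qquad |\psi_{j,k}|\le C2^{jd/2},\qquad |\psi_{j,k}'|\le C2^{j(1+d/2)}. \tag{3}$$

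Let $K\ge1$, and let $F$ have partial derivatives of each order $p\in\{0,\dots,N\}$ bounded by $AK^p$. Taylor's formula gives

$$\Big|\int F\psi_{j,k}\Big|\le CA\,2^{-jd/2}\min\{1,(K/2^j)^N\}. \tag{4}$$

For a function $u$ on $\mathcal Z$, put $h_u=\int u\,dy$, $m_u=\int yu\,dy$, and

$$\|u\|_*=\sup_{j,k}\max\Big\{2^{j(s_1+d/2)}\Big|\int m_u\psi_{j,k}\Big|,\ 2^{j(s_2+d/2)}\Big|\int h_u'\psi_{j,k}\Big|\Big\}.$$

We set $\|u\|_*=\infty$ unless $(1+|y|)u$ is integrable, $h_u$ is absolutely continuous in $x_1$ and vanishes for $x_1\in\{0,1\}$, and $m_u,h'_u\in\mathbb L^2$. Summing the wavelet series shows that $m_u$, $h_u'$, and $h_u$ are bounded by $C\|u\|_*$.

### 2.2. Wavelet Estimator

The estimator uses the levels with $2^j\le K$, for some $K\ge1$, and two devices.

*Trimming.* We choose sets $D_{0,j},D_{1,j},D\subset\mathcal Z$ and define, for $z=(x,y)$,

$$A_{j,k}(z)=-\frac{\psi_{j,k}'(x)}{w(z)}\mathbf 1_{D_{0,j}}(z),\qquad B_{j,k}(z)=\frac{y\,\psi_{j,k}(x)}{w(z)}\mathbf 1_{D_{1,j}}(z).$$

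"No trimming" means that all these sets equal $\mathcal Z$.

*Screening.* We choose $\pi_j\in(0,1]$ and functions $G_j\ge0$ with $\int G_j\le2$, and define

$$\Gamma_{j,k}=2^{jd}\int_{I_{j,k}}G_j,\qquad \Lambda_j^*=\{k\in\Lambda_j:\pi_j\Gamma_{j,k}\le1\}.$$

Note that $\sum_k\Gamma_{j,k}\le C2^{jd}$. This rule drops the locations where the inverse weights may be too variable. "No screening" means $G_j=0$.

Now set

$$\hat T_j=-\frac{2}{n(n-1)}\sum_{p\ne q}\sum_{k\in\Lambda_j^*}A_{j,k}(Z_p)B_{j,k}(Z_q),\qquad \hat T=\sum_{2^j\le K}\hat T_j,\qquad \hat\nu=\frac1n\sum_{p=1}^n\frac{\mathbf 1_D(Z_p)}{w(Z_p)}.$$

The estimator $\hat\delta$ is the projection of $\hat T/\hat\nu^2$ onto $[-n,n]$, with $\hat\delta=0$ if $\hat\nu=0$. Proposition 1 explains this construction. We write

$$\alpha_{j,k}=\int h'\psi_{j,k},\quad \beta_{j,k}=\int m\psi_{j,k},\quad \bar\alpha_{j,k}=\mu\,\mathbb EA_{j,k}(Z_1),\quad \bar\beta_{j,k}=\mu\,\mathbb EB_{j,k}(Z_1).$$

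**Proposition 1.** *Suppose that $\|g\|_*\le L$. Then*

*(i) $\delta=-2\sum_{j,k}\alpha_{j,k}\beta_{j,k}$, and the levels with $2^j>K$ contribute at most $CK^{-s}$ in absolute value;*

*(ii) $\mu^2\mathbb E\hat T_j=-2\sum_{k\in\Lambda_j^*}\bar\alpha_{j,k}\bar\beta_{j,k}$, and*

$$\bar\alpha_{j,k}-\alpha_{j,k}=\iint_{D_{0,j}^c}\psi_{j,k}'\,g,\qquad \bar\beta_{j,k}-\beta_{j,k}=-\iint_{D_{1,j}^c}y\,\psi_{j,k}\,g.$$

## 3. Assumptions and Results

### 3.1. Assumptions

Each upper bound uses only some of the following four conditions.

**(A1)** $\|g\|_*\le L$ and $\mu\le L$.

**(A2)** $\iint(1+y^2)g/w\le L$.

**(A3)** For at least one $i\in\{0,1\}$, there is a known probability density $\Gamma$ on $[0,1]^d$ such that $\int y^{2i}(g/w)\,dy\le L\,\Gamma(x)$.

**(A4)** For $i\in\{0,1\}$ there are $\theta_i\ge2$ and $\ell_i\ge0$ with the following property. For each $t\in(0,1]$, there are a known set $D_i(t)\subset\mathcal Z$ and a known probability density $\Gamma_{i,t}$ on $[0,1]^d$ such that

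$$\int|y|^ig\,\mathbf 1_{D_i(t)^c}\,dy\le Lt\,\Gamma_{i,t}(x),\qquad \int \frac{y^{2i}g}{w}\mathbf 1_{D_i(t)}\,dy\le L\,t^{2-\theta_i}\log^{\ell_i}(e/t)\,\Gamma_{i,t}(x).$$

The assumptions of [7] imply (A1)–(A3), with $\Gamma=1$. Given (A1), and after enlarging $L$, (A3) is automatic in two important cases:

* If $w=w(x)$ and $1/w$ is integrable, take $i=0$ and $\Gamma\propto1/w$.
* If $V>0$ and $w=y$, take $i=1$ and $\Gamma=1$.

Condition (A4) allows infinite variance. For instance, suppose that $\int|y|^{ip}w^{1-p}g\,dy\le L\Gamma(x)$ for some $p\in(1,2]$ and some known density $\Gamma$. Then its $i$th part holds with $\theta_i=p/(p-1)$, $\ell_i=0$, and $D_i(t)=\{|y|^i\le t^{-1/(p-1)}w\}$.

For the minimax results, we fix a reference density $g_0$ on $\mathcal Z$.

**(A5)** $\|g_0\|_*<L$ and $\iint wg_0<\infty$. Moreover, there is a bounded interval $J$ of positive length such that $g_0(x,y)\ge c\,x_1(1-x_1)$ on $[0,1]^d\times J$.

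For a fixed $M>1$, let $\mathcal G$ be the set of densities $g$ with $g\le Mg_0$ and $\|g\|_*\le L$. Define

$$R_n=\inf_{\tilde\delta}\sup_{g\in\mathcal G}\mathbb E\big((\tilde\delta-\delta)^2\big),\qquad \Sigma=\iint\frac{(1+y^2)g_0}{w},$$

where the infimum is over all estimators. On $\mathcal G$, (A1) holds after enlarging $L$.

### 3.2. Main Results

The first theorem strengthens [7, Theorem 3]. Its tuning does not depend on $s_1$, $s_2$, or $L$.

**Theorem 2.** *Assume (A1), (A2), $s_1>1$, and one of the following.*

*(i) $s\ge d+1$, and $\hat\delta$ uses $K=n^{1/(2d+2)}$, no trimming, and no screening.*

*(ii) $s\ge1+d/2$, (A3) holds, and $\hat\delta$ uses $K=n^{1/(d+2)}$, no trimming, $G_j=\Gamma$, and $\pi_j=(2^{j(d+2)}/n)^{3/4}$.*

*Then $\mathbb E((\hat\delta-\delta)^2)\le C/n$ for $n\geq 2$, where $C$ depends only on $L$, $s_1$, $s_2$, $d$, and the basis.*

On the classes $\mathcal G$, there is a converse for every weight.

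**Theorem 3.** *Let $w$ and $g_0$ satisfy (A5). Then $R_n=O(1/n)$ if and only if*

$$\Sigma<\infty,\qquad s_1>1,\qquad s_1+s_2\ge1+\frac d2. \tag{5}$$

*If (5) fails, then $nR_n\to\infty$.*

For example, take $d=1$, $g_0=6x(1-x)\mathbf 1_{[0,1]}(y)$, $s_1>1$, and $s\ge3/2$. For $w=y^\kappa$ or $w=|x-y|^\kappa$ with $\kappa>0$, the rate $1/n$ is attainable exactly when $\kappa<1$. For $w=x^\kappa$, it is attainable exactly when $\kappa<2$.

To describe the slower rates, put $n_i=n/(\log n)^{\ell_i}$ and

$$\varepsilon_n=\max\Big\{n_1^{-1/\theta_1},\ \ n_0^{-\min(1,s/b)/\theta_0},\ \ (n_0n_1)^{-s/(d+b\theta_0+s_1\theta_1)}\Big\}. \tag{6}$$

**Theorem 4.** *Assume (A1), (A4), and $s_1\ne1$. Let $\eta=\min\{s_2,|s_1-1|,s/(2\theta_0+2\theta_1)\}$ and*

$$K=\varepsilon_n^{-1/s},\quad \lambda_j=\max(2^{-j},2^j/K)^\eta,\quad \pi_j=\varepsilon_n2^{js}\lambda_j,\quad t_{0,j}=\pi_j2^{-jb},\quad t_{1,j}=\pi_j2^{-js_1}.$$

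*Take $D_{i,j}=D_i(t_{i,j})$, $D=D_0(\varepsilon_n)$, and $G_j=\Gamma_{0,t_{0,j}}+\Gamma_{1,t_{1,j}}$. Then $\mathbb E((\hat\delta-\delta)^2)\le C\varepsilon_n^2$ for all large $n$.*

**Theorem 5.** *Assume (A5) and $s_1\ne1$.*

*(i) If $\Sigma<\infty$, then*

$$R_n\asymp\max\big\{n^{-1},\ n^{-s/(s_2+1)},\ n^{-4s/(2s+2+d)}\big\}.$$

*(ii) Suppose that $g_0$ is bounded and vanishes for $y<0$, and that $J=[0,1]$. Suppose also that*

$$c\,w_1(x)|y|^\kappa\le w(x,y)\le C|y|^\kappa,$$

*where $\kappa\ge1$, $0<w_1\le1$, and $\int1/w_1<\infty$. Then $R_n\asymp\varepsilon_n^2$, with*

$$\theta_i=\max\Big(2,\frac{1+\kappa}{1+i}\Big),\qquad \ell_i=\mathbf 1_{\{\kappa=1+2i\}}.$$

In case (ii) with $s_1>1$, length-biased sampling ($\kappa=1$) and area-biased sampling ($\kappa=2$) give, respectively,

$$R_n\asymp\max\Big\{\frac{\log n}{n},\ \Big(\frac{\sqrt{\log n}}{n}\Big)^{4s/(2s+2+d)}\Big\},\qquad R_n\asymp\max\big\{n^{-2/3},\ n^{-4s/(2s_1+3s_2+3+d)}\big\}.$$

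We do not determine the exact rate at $s_1=1$, and we do not claim that Theorem 4 is sharp outside the cases of Theorem 5. We also leave open whether (A3) can be dropped from Theorem 2(ii).

## 4. Proofs

### 4.1. On the Construction of $\hat\delta$

*Proof of Proposition 1.* Part (i) follows from Parseval's identity, (3), and $|\alpha_{j,k}\beta_{j,k}|\le L^22^{-j(s+d)}$. For (ii), use the independence of $Z_p$ and $Z_q$ and the identity $\mu\mathbb E(F(Z_1)/w(Z_1))=\iint Fg$. An integration by parts in $x_1$ gives $-\int h\psi_{j,k}'=\alpha_{j,k}$. ∎

### 4.2. Intermediate Results for the Upper Bounds

For $i\in\{0,1\}$, define

$$\sigma_{i,j,k}=2^{jd}\iint_{I_{j,k}\times\mathbb R}\frac{y^{2i}g}{w}\mathbf 1_{D_{i,j}}.$$

**Proposition 6.** *Assume (A1), and suppose that, for $2^j\le K$ and $k\in\Lambda_j$,*

$$|\bar\alpha_{j,k}-\alpha_{j,k}|\le C2^{-j(s_2+d/2)}\pi_j\Gamma_{j,k},\qquad |\bar\beta_{j,k}-\beta_{j,k}|\le C2^{-j(s_1+d/2)}\pi_j\Gamma_{j,k}. \tag{7}$$

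*Then*

$$\big(\mathbb E(\mu^2\hat T-\delta)^2\big)^{1/2}\le CK^{-s}+C\sum_{2^j\le K}\Big(W_{0,j}+\sqrt{W_{1,j}}+\sqrt{W_{2,j}}+\sqrt{W_{3,j}}\Big),$$

*where*

$$W_{0,j}=2^{-j(s+d)}\pi_j\sum_{k\in\Lambda_j}\Gamma_{j,k},\qquad W_{1,j}=\frac{2^{-j(2s_2+d)}}{n}\sum_{k\in\Lambda_j^*}\sigma_{1,j,k},$$

$$W_{2,j}=\frac{2^{j(2-2s_1-d)}}{n}\sum_{k\in\Lambda_j^*}\sigma_{0,j,k},\qquad W_{3,j}=\frac{2^{2j}}{n^2}\sum_{k\in\Lambda_j^*}\sigma_{0,j,k}\sigma_{1,j,k}.$$

*Proof.* For $k\in\Lambda_j^*$, (7) gives

$$|\bar\alpha_{j,k}|\le C2^{-j(s_2+d/2)},\qquad |\bar\beta_{j,k}|\le C2^{-j(s_1+d/2)}, \tag{8}$$

and hence $|\bar\alpha_{j,k}\bar\beta_{j,k}-\alpha_{j,k}\beta_{j,k}|\le C2^{-j(s+d)}\pi_j\Gamma_{j,k}$. For $k\notin\Lambda_j^*$, the omitted term $|\alpha_{j,k}\beta_{j,k}|$ obeys the same bound, because $\pi_j\Gamma_{j,k}>1$. So the bias at level $j$ is at most $CW_{0,j}$.

Let $H(z,\tilde z)=\mu^2\sum_{k\in\Lambda_j^*}A_{j,k}(z)B_{j,k}(\tilde z)$. The variance formula for $U$-statistics gives

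$$\operatorname{Var}(\mu^2\hat T_j)\le\frac Cn\mathbb E\Big(\mu\sum_{k\in\Lambda_j^*}\bar\alpha_{j,k}B_{j,k}(Z_1)\Big)^2+\frac Cn\mathbb E\Big(\mu\sum_{k\in\Lambda_j^*}\bar\beta_{j,k}A_{j,k}(Z_1)\Big)^2+\frac C{n^2}\mathbb EH(Z_1,Z_2)^2.$$

At any point, each sum over $k$ has a bounded number of nonzero terms. Its square is therefore at most $C$ times the sum of the squares. By (2), (3), and $\mu\le L$,

$$\mu^2\mathbb EB_{j,k}(Z_1)^2\le C\sigma_{1,j,k},\qquad \mu^2\mathbb EA_{j,k}(Z_1)^2\le C2^{2j}\sigma_{0,j,k}.$$

Together with (8), this bounds the variance by $C(W_{1,j}+W_{2,j}+W_{3,j})$. Minkowski's inequality and Proposition 1 finish the proof. ∎

**Proposition 7.** *Assume (A1). Suppose that $n^{-1/2}\le\varepsilon\le n^{-c}$ and*

$$\mathbb E(\mu^2\hat T-\delta)^2\le C\varepsilon^2,\qquad \iint_{D^c}g\le C\varepsilon,\qquad \iint_D\frac gw\le Cn\varepsilon^2.$$

*Then $\mathbb E((\hat\delta-\delta)^2)\le C\varepsilon^2$.*

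*Proof.* Since $|\delta|\le C$ and $|\hat\delta|\le n$, we may assume that $n$ is large. The variable $S=\mu\hat\nu$ is the average of $n$ i.i.d. nonnegative variables with mean $1-O(\varepsilon)$ and second moment at most $Cn\varepsilon^2$. Thus $\mathbb E(S-1)^2\le C\varepsilon^2$. On $\{S\ge1/2\}$,

$$|\hat\delta-\delta|\le4|\mu^2\hat T-\delta|+6|\delta||S-1|.$$

An average $S$ of $n$ i.i.d. nonnegative variables with second moment $v$ satisfies $\mathbb P(S\le\mathbb ES-t)\le e^{-nt^2/(2v)}$ (Maurer [19]). Hence the event $\{S<1/2\}$ contributes at most $Cn^2e^{-c/\varepsilon^2}\le C/n$ to the risk. ∎

### 4.3. Intermediate Results for the Lower Bounds

In this subsection, (A5) holds. Put $I=[1/4,3/4]^d$. Fix bounded functions $e_0,e_1$ supported in $J$ such that $\int y^le_i(y)dy=\mathbf 1_{\{l=i\}}$ for $l,i\in\{0,1\}$. With the convention $0/0=0$, define

$$\|v\|_{\mathcal V}=\max\big(\|v/g_0\|_\infty,\|v\|_*\big),\qquad \|v\|_w^2=\iint\frac{v^2w}{g_0},\qquad \mathcal V=\{v:\|v\|_{\mathcal V}<\infty\},$$

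$$Q(u,v)=-\int(m_uh_v'+m_vh_u'),\qquad Q(u)=Q(u,u).$$

Choose $c_0\in(0,1/2]$ so small that $(g_0+u)/(1+\iint u)\in\mathcal G$ whenever $\|u\|_{\mathcal V}\le c_0$. For this density, $\delta$ equals

$$\Delta(u)=\frac{Q(g_0+u)}{(1+\iint u)^2}.$$

Let $\tilde\delta$ be any estimator with finite maximal risk $r^2$ on $\mathcal G$, and let $\Phi(u)$ be its expectation under this density. Then $|\Phi(u)-\Delta(u)|\le r$, and the variance of $\tilde\delta$ is at most $r^2$. The constants below do not depend on $\tilde\delta$, so the conclusions also hold with $r=\sqrt{R_n}$.

**Proposition 8.** *For all $u,v\in\mathcal V$,*

$$\Big|\iint v\Big|\le Cr\big(\|v\|_{\mathcal V}+\sqrt n\|v\|_w\big),\qquad |Q(u,v)|\le Cr\|u\|_{\mathcal V}\big(\|v\|_{\mathcal V}+\sqrt n\|v\|_w\big).$$

*Proof.* By homogeneity, we may take $\|v\|_{\mathcal V}=c_0/2$ and $\|u\|_{\mathcal V}\le c_0/2$. Put $\rho=r(1+\sqrt n\|v\|_w)$. It is enough to bound both quantities by $C\rho$.

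Along the path $u+tv$, $0\le t\le1$, the score of one observation is $v/(g_0+u+tv)$ minus its mean. Its variance is at most $C\|v\|_w^2$. The Cramér–Rao inequality gives $|\frac d{dt}\Phi(u+tv)|\le Cr\sqrt n\|v\|_w$, and so

$$|\Delta(u+v)-\Delta(u)|\le C\rho. \tag{9}$$

Let $u_*=\chi(x)e_0(y)+\chi'(x)e_1(y)$, where $\chi\ne0$ is smooth, supported in $I$, of integral zero, and so small that $\|u_*\|_{\mathcal V}\le c_0/2$. Then $\iint u_*=0$ and $Q(u_*)=-2\int(\chi')^2\ne0$. Moreover,

$$\Delta(v+u_*)+\Delta(v-u_*)-2\Delta(v)=\frac{2Q(u_*)}{(1+\iint v)^2}.$$

Subtract the same identity at $v=0$, and apply (9) with $u\in\{0,u_*,-u_*\}$. This gives $|(1+\iint v)^{-2}-1|\le C\rho$, hence $|\iint v|\le C\rho$.

Since $\Delta$ is bounded, this bound and (9) imply $|Q(g_0+u+v)-Q(g_0+u)|\le C\rho$. Subtracting the case $u=0$ leaves $2Q(u,v)$, which proves the second claim. ∎

**Proposition 9.** *Let $K\ge1$ be an integer, $0<t_0\le K^{-b}$, and $0<t_1\le K^{-s_1}$. Let $u_0,u_1$ be functions supported in $J$ and bounded by a fixed constant, with $\int y^lu_i(y)dy=t_i\mathbf 1_{\{l=i\}}$ for $l,i\in\{0,1\}$. Put $\tau_i=\iint_{I\times J}u_i^2w$. Then*

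$$Kt_0t_1\le Cr\Big(1+\min\Big\{\sqrt{n\tau_0},\ \sqrt{n\tau_1},\ n\sqrt{\tau_0\tau_1/K^d}\Big\}\Big).$$

*Proof. Construction of the perturbations.* Split $I$ into $K^d$ equal cubes $I_l$. By Markov's inequality, at least half of them satisfy $\iint_{I_l\times J}u_i^2w\le4\tau_i/K^d$ for both $i$. We keep only these cubes.

Let $x^l\in[0,1]^d$ be the rescaled coordinate on $I_l$, and fix a four-dimensional subspace of $C_c^\infty((0,1)^d)$. For $\chi_l$ in this subspace, put

$$p_l(x,y)=\chi_l(x^l)u_0(y),\qquad q_l(x,y)=\chi_l'(x^l)u_1(y).$$

We can choose $\chi_l$ with $\int(\chi_l')^2=1$ that satisfies the three linear constraints

$$\int\chi_l=0,\qquad \iint wp_l=0,\qquad \iint wq_l=0.$$

Since the subspace has finite dimension, the derivatives of the $\chi_l$ of any fixed order are bounded uniformly in $l$, $K$, $u_0$, and $u_1$.

Let $u=\sum_l(\xi_lp_l+\zeta_lq_l)$. Then $h_u=t_0\sum_l\xi_l\chi_l(x^l)$ and $m_u=t_1\sum_l\zeta_l\chi_l'(x^l)$. By (4), and because $g_0\ge c$ on $I\times J$,

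$$\|u\|_{\mathcal V}\le C\max_l(|\xi_l|+|\zeta_l|),\qquad \|p_l\|_w^2\le\frac{C\tau_0}{K^d},\qquad \|q_l\|_w^2\le\frac{C\tau_1}{K^d}.$$

Furthermore, $Q(p_l,q_l)=-(2K)^{1-d}t_0t_1$, and $Q$ vanishes on all other pairs of these functions. Therefore

$$\Big|\sum_lQ(p_l,q_l)\Big|\ge cKt_0t_1. \tag{10}$$

*The first two bounds.* Apply Proposition 8 to $\sum_lp_l$ and $\sum_lq_l$, in both orders, and use (10).

*The third bound.* Let each $(\xi_l,\zeta_l)$ range over a fixed square $\mathcal S$ centred at $0$, small enough that $\|u\|_{\mathcal V}\le c_0$. Since $\iint u=\iint wu=0$, the density of one observation is affine in $(\xi,\zeta)$, and $\Delta(u)=Q(g_0+u)$.

The functions $\tilde p_l=p_l/(g_0+u)$ and $\tilde q_l=q_l/(g_0+u)$ are centred under this density. For bounded numbers $a_l$, differentiation of the product density gives

$$\sum_la_l\,\partial_{\xi_l}\partial_{\zeta_l}\Phi=\mathbb E(\tilde\delta\,\Xi),\qquad \Xi=\sum_{i\ne i'}\sum_la_l\,\tilde p_l(Z_i)\tilde q_l(Z_{i'}).$$

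The statistic $\Xi$ is a degenerate $U$-statistic, and the cubes have disjoint interiors. Hence $\mathbb E\Xi=0$ and

$$\mathbb E\Xi^2\le2n^2\sum_la_l^2\,\mathbb E\tilde p_l(Z_1)^2\,\mathbb E\tilde q_l(Z_1)^2\le Cn^2\tau_0\tau_1/K^d.$$

By the Cauchy–Schwarz inequality,

$$\Big|\sum_la_l\,\partial_{\xi_l}\partial_{\zeta_l}\Phi\Big|\le Crn\sqrt{\tau_0\tau_1/K^d}. \tag{11}$$

Fix a smooth function $\omega$, compactly supported in the interior of $\mathcal S$, with $\int\omega>0$ and $|\partial_1\partial_2\omega|\le1/(2|\mathcal S|)$. For $t\in[0,1]$, draw the pairs $(\xi_l,\zeta_l)$ independently from the density

$$\Pi_t=1/|\mathcal S|+t\,\partial_1\partial_2\omega$$

on $\mathcal S$, and write $\mathbf E_t$ for the prior expectation. The coordinates are centred and $\mathbf E_t(\xi_l\zeta_l)=t\int\omega$. Thus (10) gives $|\mathbf E_1\Delta-\mathbf E_0\Delta|\ge cKt_0t_1$.

On the other hand, two integrations by parts give

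$$\frac d{dt}\mathbf E_t\Phi=\mathbf E_t\sum_l\frac{\omega}{\Pi_t}(\xi_l,\zeta_l)\,\partial_{\xi_l}\partial_{\zeta_l}\Phi.$$

Since $\omega/\Pi_t$ is bounded, (11) applies at each $(\xi,\zeta)$. Integrate over $t$ and use $|\Phi-\Delta|\le r$ to conclude. ∎

**Proposition 10.** *Let $\theta_i\ge2$ and $\ell_i\ge0$. Suppose that, for $i\in\{0,1\}$ and every $t\in(0,1]$, there is a function $u_{i,t}$ supported in $J$ such that*

$$|u_{i,t}|\le C,\qquad \int y^lu_{i,t}\,dy=t\mathbf 1_{\{l=i\}}\quad(l=0,1),\qquad \iint_{I\times J}u_{i,t}^2w\le\frac{Ct^{\theta_i}}{\log^{\ell_i}(e/t)}. \tag{12}$$

*Then $R_n\ge c\varepsilon_n^2$ for all large $n$. In particular, this holds for every $w$ with $\theta_0=\theta_1=2$ and $\ell_0=\ell_1=0$.*

*Proof.* Apply Proposition 9 with $u_i=u_{i,t_i}$ and the following four choices.

| $K$ | $t_0$ | $t_1$ | Bounded quantity |
|---|---|---|---|
| $1$ | $1$ | $n_1^{-1/\theta_1}$ | $n\tau_1$ |
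| $1$ | $n_0^{-1/\theta_0}$ | $1$ | $n\tau_0$ |
| $\lceil n_0^{1/(b\theta_0)}\rceil$ | $K^{-b}$ | $K^{-s_1}$ | $n\tau_0$ |
| $\lceil(n_0n_1)^{1/(d+b\theta_0+s_1\theta_1)}\rceil$ | $K^{-b}$ | $K^{-s_1}$ | $n^2\tau_0\tau_1/K^d$ |

The last column follows from (12), because $\log(e/t_i)\asymp\log n$ whenever $t_i\ne1$. Each row gives $r\ge cKt_0t_1$, and $Kt_0t_1=K^{-s}$ in the last two rows. The maximum of these four bounds has the order of (6).

For the last claim, take $u_{i,t}=te_i$. By (A5), $w$ is integrable on $I\times J$, so (12) holds. ∎

### 4.4. Proofs of the Main Results

*Proof of Theorem 2.* There is no trimming, so (7) holds trivially. By (A2), $\sum_k\sigma_{i,j,k}\le C2^{jd}$ for both $i$. Therefore

$$W_{1,j}\le C2^{-2js_2}/n,\qquad W_{2,j}\le C2^{-2j(s_1-1)}/n,$$

and the square roots of these terms sum to $O(n^{-1/2})$. In both cases, $K^{-s}\le n^{-1/2}$.

In case (i), $W_{0,j}=0$ and $W_{3,j}\le C2^{j(2d+2)}/n^2$. Hence $\sum_j\sqrt{W_{3,j}}\le CK^{d+1}/n=Cn^{-1/2}$.

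In case (ii), the index $i$ of (A3) satisfies $\sigma_{i,j,k}\le L/\pi_j$ on $\Lambda_j^*$. Using also $s\ge1+d/2$, we get

$$W_{0,j}\le C2^{-js}\pi_j\le\frac C{\sqrt n}\Big(\frac{2^j}K\Big)^{(d+2)/4},\qquad W_{3,j}\le\frac{C2^{j(d+2)}}{\pi_jn^2}=\frac Cn\Big(\frac{2^j}K\Big)^{(d+2)/4}.$$

The corresponding sums are geometric and are $O(n^{-1/2})$. Propositions 6 and 7, with $\varepsilon=n^{-1/2}$, finish the proof. ∎

*Proof of Theorem 3.* Suppose that (5) holds. After enlarging $L$, conditions (A1)–(A3) hold uniformly on $\mathcal G$, with $i=0$ and $\Gamma\propto\int(g_0/w)dy$. Theorem 2(ii) gives $R_n=O(1/n)$.

Conversely, suppose that $\liminf nR_n<\infty$. We prove the three conditions in (5). Letting $n\to\infty$ along a subsequence in Proposition 8, we obtain

$$\Big|\iint v\Big|\le C\|v\|_w,\qquad |Q(u,v)|\le C\|u\|_{\mathcal V}\|v\|_w\qquad(u,v\in\mathcal V). \tag{13}$$

*Necessity of $s\ge1+d/2$.* Proposition 10 gives $R_n\ge cn^{-4s/(2s+2+d)}$. The exponent must therefore be at least $1$, which means $s\ge1+d/2$.

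*Necessity of $\Sigma<\infty$.* Let $P_1(x)=x_1(1-x_1)$ and $P_2(x)=x_1^2(1-x_1)$. By (A5), $u=P_l(x)e_0(y)$ belongs to $\mathcal V$, and $Q(u,v)=-\iint yP_l'v$. Thus, for each $F\in\{1,yP_1',yP_2'\}$,

$$\Big|\iint Fv\Big|\le C\|v\|_w\qquad(v\in\mathcal V). \tag{14}$$

We extend (14), with the same constant, to every $v$ that has compact support in $(0,1)^d\times\mathbb R$ and for which $v/g_0$ is bounded. For such a $v$, the functions $h_v$ and $m_v$ are bounded. Let $h^\epsilon$ and $m^\epsilon$ be their mollifications, and set

$$v^\epsilon=v+(h^\epsilon-h_v)e_0+(m^\epsilon-m_v)e_1.$$

Then $h_{v^\epsilon}=h^\epsilon$ and $m_{v^\epsilon}=m^\epsilon$, so $v^\epsilon\in\mathcal V$ for small $\epsilon$. The difference $v^\epsilon-v$ is uniformly bounded and tends to zero almost everywhere. It vanishes outside a fixed bounded set on which $g_0\ge c$ and $w$ is integrable. By dominated convergence, (14) passes to the limit.

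Now take $v=Fg_0\mathbf 1_{\Omega}/w$, where $\Omega=\{x\in[1/A,1-1/A]^d,\ |y|\le A,\ w\ge1/A\}$. Then

$$\iint Fv=\|v\|_w^2=\iint_\Omega F^2g_0/w<\infty.$$

So (14) gives $\iint_\Omega F^2g_0/w\le C^2$, and we let $A\to\infty$. The derivatives $P_1'$ and $P_2'$ have no common zero. Summing over the three choices of $F$ therefore yields $\Sigma<\infty$.

*Necessity of $s_1>1$.* Suppose that $s_1\le1$, and let

$$W(x_1)=x_1(1-x_1)\sum_{l\ge0}2^{-l}\cos(2^l\pi x_1).$$

Applying (4) to each term shows that the wavelet coefficients of $W$ are $O(2^{-j(1+d/2)})$. Hence $u=W(x_1)e_1(y)\in\mathcal V$. For $\chi\in C_c^\infty((1/4,3/4))$, take $v=\chi(x_1)e_0(y)$ in (13). This gives $|\int W\chi'|\le C\|\chi\|_\infty$.

The continuous function $W$ thus has bounded variation on $(1/4,3/4)$, and is differentiable almost everywhere there. But Hardy [20] proved that $\sum_la^l\cos(q^l\pi x)$ has no finite derivative at any point when $0<a<1$ and $aq\ge1$. This is a contradiction. ∎

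*Proof of Theorem 4.* Write $\varepsilon=\varepsilon_n$, so that $K^{-s}=\varepsilon$. For large $n$, we have $n^{-1/2}\le\varepsilon\le n^{-c}$. For $2^j\le K$, we have $\pi_j\le1$, and hence $t_{i,j}\le1$.

Put $t_*=\varepsilon$ if $s_1>1$, and $t_*=K^{-b}$ if $s_1<1$. In both cases, $t_*=\varepsilon^{\max(1,b/s)}\le\varepsilon$. Definition (6) implies

$$n_1\varepsilon^{\theta_1}\ge1,\qquad n_0t_*^{\theta_0}\ge1,\qquad n_0n_1\ge K^{d+b\theta_0+s_1\theta_1}. \tag{15}$$

Since $\eta\le s_2$ and $\eta\le|s_1-1|$,

$$t_{1,j}=\varepsilon2^{js_2}\lambda_j\ge\varepsilon,\qquad t_{0,j}=\varepsilon2^{j(s_1-1)}\lambda_j\ge t_*. \tag{16}$$

For the second inequality, use $\lambda_j\ge2^{-j\eta}$ if $s_1>1$, and $\lambda_j\ge(2^j/K)^\eta$ if $s_1<1$. In particular, $\log(e/t_{i,j})\le C\log n$.

Proposition 1(ii), (3), and (A4) now give (7) and

$$\frac{\sigma_{i,j,k}}n\le\frac{C\,t_{i,j}^{2-\theta_i}}{n_i}\,\Gamma_{j,k}. \tag{17}$$

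We bound the four terms of Proposition 6.

*Bound on $W_{0,j}$.* We have $W_{0,j}\le C2^{-js}\pi_j=C\varepsilon\lambda_j$, and $\sum_{2^j\le K}\lambda_j\le C$.

*Bound on $W_{1,j}$.* By (15)–(17),

$$W_{1,j}\le C2^{-2js_2}\varepsilon^{2-\theta_1}/n_1\le C2^{-2js_2}\varepsilon^2.$$

*Bound on $W_{2,j}$.* In the same way, $W_{2,j}\le C2^{2j(1-s_1)}t_*^2$. This bound equals $C\varepsilon^22^{-2j(s_1-1)}$ if $s_1>1$, and $C\varepsilon^2(2^j/K)^{2(1-s_1)}$ if $s_1<1$.

*Bound on $W_{3,j}$.* Screening gives $\sum_{k\in\Lambda_j^*}\Gamma_{j,k}^2\le C2^{jd}/\pi_j$. By (17),

$$W_{3,j}\le C\,\frac{2^{j(d+2)}t_{0,j}^{2-\theta_0}t_{1,j}^{2-\theta_1}}{\pi_jn_0n_1}=C\lambda_j^{3-\theta_0-\theta_1}\Theta(2^j),$$

where

$$\Theta(z)=\frac{z^{d+2}(\varepsilon z^{s_1-1})^{2-\theta_0}(\varepsilon z^{s_2})^{2-\theta_1}}{\varepsilon z^s\,n_0n_1}.$$

It follows from (15) that

$$\Theta(1)=\frac{\varepsilon^{3-\theta_0-\theta_1}}{n_0n_1}\le\varepsilon^3,\qquad \Theta(K)=\frac{K^{d+b\theta_0+s_1\theta_1-2s}}{n_0n_1}\le\varepsilon^2.$$

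Thus $\Theta(z)\le\varepsilon^2(z/K)^s$ at $z=1$ and at $z=K$. Both sides are power functions of $z$, so the inequality holds on $[1,K]$. The choice of $\eta$ gives $\lambda_j^{3-\theta_0-\theta_1}\le(2^j/K)^{-s/2}$. Therefore $W_{3,j}\le C\varepsilon^2(2^j/K)^{s/2}$.

All the sums in Proposition 6 are thus $O(\varepsilon)$. Finally, (A4) and (15) give

$$\iint_{D^c}g\le L\varepsilon,\qquad \iint_Dg/w\le Cn\varepsilon^{2-\theta_0}/n_0\le Cn\varepsilon^2,$$

and Proposition 7 applies. ∎

*Proof of Theorem 5.* (i) Condition (A4) holds uniformly on $\mathcal G$ with $\theta_i=2$, $\ell_i=0$, $D_i(t)=\mathcal Z$, and $\Gamma_{i,t}\propto\int(1+y^2)(g_0/w)dy$. Theorem 4 and Proposition 10 give matching bounds, and (6) reduces to the stated rate.

(ii) *Upper bound.* Put $y_t=t^{1/(1+i)}$, $D_i(t)=\{y>y_t\}$, and $\Gamma_{i,t}\propto1/w_1$. The densities in $\mathcal G$ are uniformly bounded, so $\int_0^{y_t}y^ig\,dy\le Ct$. Since $y^{2i-\kappa}\le y$ for $y\ge1$ and $m$ is bounded,

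$$\int_{y_t}^\infty\frac{y^{2i}g}{w}\,dy\le\frac C{w_1(x)}\Big(\int_{y_t}^1y^{2i-\kappa}dy+m(x)\Big)\le\frac{C\,t^{2-\theta_i}\log^{\ell_i}(e/t)}{w_1(x)}.$$

Thus (A4) holds, and Theorem 4 applies.

*Lower bound.* We check (12), choosing $e_0$ and $e_1$ supported in $[1/2,1]$ and using $w\le C|y|^\kappa$.

* If $\kappa<1+2i$, take $u_{i,t}=te_i$.
* If $\kappa>1+2i$, take $u_{i,t}(y)=e_i(y/y_t)$. It has the required moments, and $\int u_{i,t}^2y^\kappa dy\le Cy_t^{1+\kappa}=Ct^{\theta_i}$.
* If $\kappa=1+2i$, let $N_t=1+\lfloor\log_2(1/y_t)\rfloor\asymp\log(e/t)$, and take

$$u_{i,t}(y)=\frac t{N_t}\sum_{l=0}^{N_t-1}2^{l(1+i)}e_i(2^ly).$$

In the last case, the summands have disjoint supports up to endpoints, and $t2^{l(1+i)}\le1$. So $u_{i,t}$ is uniformly bounded and has the required moments. Moreover,

$$\int u_{i,t}^2y^\kappa\,dy\le\frac{Ct^2}{N_t^2}\sum_{l=0}^{N_t-1}2^{l(1+2i-\kappa)}=\frac{Ct^2}{N_t}.$$

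Hence (12) holds in all three cases, and Proposition 10 gives $R_n\ge c\varepsilon_n^2$. ∎
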